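# Exact realization of V-structures and their significance values

Claude

*Autonomous unpublished manuscript*

**Keywords:** V-structure; Conditional independence; Significance measure; Gene expression data

## Abstract

Combinatorial V-structure search starts from the V-structures found in a table of gene expression levels, each weighted by its significance. We ask which weighted lists can occur as the complete list of a table, when independence is evaluated exactly. On four genes some lists are impossible. On $m\ge 26$ genes with unrestricted numbers of states, every set of V-structures occurs. For $m\ge 3000$ it occurs with $O(m^2)$ samples, which is optimal up to a logarithmic factor. Our main result prescribes the weights as well. For all sufficiently large $m$, every set of V-structures, with arbitrary rational significance values in $(0,1)$, is the complete list of a table of two-state genes. Here significance is the normalized information gain, maximized over the admissible conditioning sets. The value 1 cannot be added to the range. If the conditioning sets are required to be empty, the significance that can be guaranteed for unshielded lists drops to $\Theta(m^{-2})$.

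## 1. Introduction

Causal gene identification relies on a small number of patterns that can be read from observational data. The most important is the V-structure: two genes are independent given some set of genes, and become dependent when a further gene joins that set. Cai, Zhang, and Hao (2013) attach a significance value to each V-structure and search for the best combination without conflicting edge directions.

Their analysis treats the input of this search as unrestricted. Their Lemma 1 asserts that any group of V-structures, at any strengths, can be rendered by a large enough sample. Their consistency condition asks that any significance values be attainable. The lemma is supported by an example, and the condition is checked for one V-structure at a time.

Two difficulties arise when V-structures overlap. Firstly, planting some V-structures creates others. The four-gene table of Cai et al. is built for two V-structures and has six under their definition. Secondly, significance is measured relative to the entropy of a gene, and one gene can belong to about $m^2$ V-structures. If each receives a separate part of that entropy, most of them are weak.

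This leads to the question of this paper: *which weighted lists are exactly the list of V-structures of some table?* Any law obeyed by such lists could be used to check a list or to speed up the search. Laws might be expected, since conditional independence obeys infinitely many of them. We obtain the following answers, with independence evaluated exactly.

1. There is a law on four genes (Proposition 1), but every set of V-structures occurs on $m\ge26$ genes with unrestricted numbers of states. For $m\ge3000$, the worst-case number of samples lies between $\Omega(m^2/\log m)$ and $O(m^2)$ (Theorem 1).
2. For sufficiently large $m$, the significance values can also be arbitrary rational numbers in $(0,1)$, even for two-state genes (Theorem 2).
3. Significance 1 always forces a conflict (Proposition 2). With empty conditioning sets, as in the example of Cai et al., only significance $\Theta(m^{-2})$ can be guaranteed for unshielded lists (Theorem 3).

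## 2. Related work

The realizability of conditional independence statements is the theoretical background of this work. Geiger and Pearl (1993) combine distributions by direct products. Studený (1992) shows that conditional independence has no finite complete set of rules, and our four-gene obstruction uses one of his cyclic rules. Li (2023) and Kühne and Yashfe (2022) prove that the implication problem is undecidable. Matúš (1992) studies independence relations that are monotone in the conditioning set. A list of V-structures records where this monotonicity fails, but omits the conditioning sets.

In structure learning, Verma and Pearl (1992) decide whether a complete list of independencies comes from a directed acyclic graph. Ramsey, Spirtes, and Zhang (2006) and Colombo and Maathuis (2014) treat ambiguous and conflicting V-structures within the PC algorithm. We assume no underlying graph.

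The numerator of the significance measure is a conditional interaction information, a quantity also used for causal inference by Ghassami and Kiyavash (2017). Marinazzo et al. (2022) generate Gaussian test data from disjoint triples with prescribed interaction levels. We know of no earlier construction that prescribes the complete list of V-structures arbitrarily, with or without significance values.

Several ingredients are borrowed. Planting local independence structures at mutually distant conditioning sets is used for gaussoids by Boege and Kahle (2020). The comparison device in Lemma 2 is a span program in the sense of Karchmer and Wigderson (1993). The packing steps are the usual greedy argument of coding theory.

## 3. Preliminaries

Let $G$ be a set of $m$ genes. A *table* is a finite nonempty list of samples, each assigning a state to every gene. Repetitions are allowed, so every finitely supported distribution with rational probabilities comes from a table. Entropy $H$ and mutual information $I$ refer to a uniformly chosen sample.

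A *candidate* is a triple $(a,y,b)$ of distinct genes, identified with $(b,y,a)$. Its *parents* are $a,b$ and its *collider* is $y$. There are $N=m(m-1)(m-2)/2$ candidates. The next two definitions follow Cai et al. (2013).

**Definition 1 (V-structure).** A set $Z\subseteq G\setminus\{a,y,b\}$ is a *witness* of $(a,y,b)$ if
$$I(a;b\mid Z)=0<I(a;b\mid Z,y).$$
A candidate with a witness is a *V-structure*.

**Definition 2 (Significance).** For a witness $Z$ of $v=(a,y,b)$, let
$$SI(v,Z)=\frac{I(a;b\mid Z,y)-I(a;b\mid Z)}{\min(H(a),H(b))}\in(0,1].$$

The original definition leaves the choice of witness open. We write $SI(v)$ for the maximum over all witnesses.

**Definition 3 (Exact realization).** A table *realizes* a set $S$ of candidates if its V-structures are precisely the members of $S$.

The $G^2$ test statistic is proportional to the number of samples times the conditional mutual information. Hence, after a table is repeated often enough, the test at any fixed level agrees with exact independence. Our sample bounds refer to the table before such repetition.

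## 4. Realizing sets of V-structures

### 4.1. An obstruction on four genes

We first show that exact realization is a real restriction.

**Proposition 1.** *No table on the genes $a,b_1,b_2,b_3$ realizes*
$$S=\{(a,b_2,b_1),\ (a,b_3,b_2),\ (a,b_1,b_3)\}.$$

**Proof.** Suppose that a table does, and take indices modulo 3. A witness of $(a,b_{i+1},b_i)$ is $\emptyset$ or $\{b_{i-1}\}$. Since $(a,b_{i-1},b_i)\notin S$, both cases give $I(a;b_i\mid b_{i-1})=0$. By the chain rule,
$$\sum_i I(a;b_i\mid b_{i-1})=\sum_i I(a;b_i,b_{i+1})-\sum_i I(a;b_i)=\sum_i I(a;b_i\mid b_{i+1}).$$
Thus $I(a;b_1\mid b_2)=0$. Since $(a,b_3,b_1)\notin S$, also $I(a;b_1\mid b_2,b_3)=0$. So $(a,b_2,b_1)$ has no witness, a contradiction. ∎

### 4.2. Blocks

With more genes, different V-structures can be given well separated witnesses. Let $\{a,b\}$, $Y$ and $Z_0$ be disjoint nonempty sets of genes. Take independent fair bits $\alpha,\beta,\gamma,\delta$ and $\zeta=(\zeta_z)_{z\in Z_0}$. The *block* $B(a,b,Y,Z_0)$ is the following table with $2^{|Z_0|+4}$ samples.

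| Gene | State |
|---|---|
| $z\in Z_0$ | $\zeta_z$ |
| $a$ | $(\zeta,\alpha,\gamma)$ |
| $b$ | $(\zeta,\beta,\delta)$ |
| $y\in Y$ | $(\zeta,\alpha\oplus\beta,\gamma,\delta)$ |
| every other gene | all the bits |

Genes of the last kind are called *full*. The sample is determined by any full gene. It is also determined by two genes from different members of $\{a\},\{b\},Y$.

**Lemma 1.** *The V-structures of $B(a,b,Y,Z_0)$ are the candidates $(a,y,b)$ with $y\in Y$. Each has $Z_0$ as its only witness.*

**Proof.** Consider a conditioning set $Z$. If $Z\not\subseteq Z_0$, an additional gene either gives no new information or determines the sample. So $Z$ is not a witness.

Suppose that $Z\subsetneq Z_0$. Two genes of $Z_0$ are independent given any set of other genes. Every other pair outside $Z$ shares a bit $\zeta_z$ with $z\notin Z$, and so is already dependent. Again $Z$ is not a witness.

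Given $Z_0$, the only independent pair is $a,b$. Adding a gene of $Y$ makes this pair dependent, while adding a full gene makes it constant. ∎

### 4.3. Combining blocks

To *stack* blocks, we concatenate their samples and include the name of the block in the state of every gene. For nonempty $Z$, the value of $I(u;u'\mid Z)$ in the stack is a weighted average of its values in the blocks. For empty $Z$ it is at least that average. Therefore every witness in the stack is a witness of the same candidate in some block.

**Theorem 1.** *Let $S$ be any set of candidates on $m$ genes, and allow any finite number of states per gene.*

1. *If $m\ge26$, some table realizes $S$.*
2. *If $m\ge3000$, some table with at most $2^{13}m^2$ samples realizes $S$, and each V-structure has a unique witness, consisting of eight genes.*
3. *For some $S$, every realizing table has $\Omega(m^2/\log m)$ samples.*

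**Proof.** A single sample realizes the empty set, so assume $S\neq\emptyset$.

(1) For each $v=(a,y,b)\in S$, choose an 11-element set $Z_v\subseteq G\setminus\{a,y,b\}$, so that $|Z_v\setminus Z_{v'}|\ge2$ whenever $v\ne v'$. Each choice excludes at most $1+11(m-11)$ sets. Greedy selection therefore succeeds if
$$\binom{m-3}{11}\ge N\,(1+11(m-11)).$$
For $m=26$ the two sides are $1{,}352{,}078$ and $1{,}294{,}800$. When $m$ increases by one, the left side is multiplied by $1+\frac{11}{m-13}$. The right side is multiplied by at most $(1+\frac3{m-13})(1+\frac1{m-13})$, which is smaller. So the inequality holds for all $m\ge26$.

Stack the blocks $B(a,b,\{y\},Z_v)$. By Lemma 1, every V-structure of the stack lies in $S$. Conversely, $Z_v$ determines the sample in every block other than its own. It is therefore a witness of $v$ in the stack.

(2) Split $G$ into pools $P_1,P_2,P_3$ of nearly equal size. For every pair $\{a,b\}$ and every $c\in\{1,2,3\}$, put
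$$Y=\{y\in P_c:(a,y,b)\in S\}.$$
If $Y$ is nonempty, form a block $B(a,b,Y,Z_0)$, said to have type $c$. Its set $Z_0$ consists of four genes from each of the other two pools, avoiding $a$ and $b$.

We require any two four-element sets chosen in one pool to share at most two genes. A pool of size $p\ge1000$ needs fewer than $m^2\le(3p+2)^2$ sets, and each choice excludes fewer than $4p$ sets. Since $\binom{p-2}{4}>4p(3p+2)^2$ for $p\ge1000$, greedy selection succeeds.

Consider distinct blocks $B,B'$ of types $c,c'$, and take $d\notin\{c,c'\}$. The witness of $B$ contains two genes of $P_d$ outside the witness of $B'$. In $B'$, either one of them is full or they are the two parents. So the witness of $B$ determines the sample in $B'$, and we conclude as in (1). There are at most $3\binom m2$ blocks, each with $2^{12}$ samples.

(3) Up to renaming states, there are at most $(n+1)^{nm}$ tables with at most $n$ samples. If they realize all $2^N$ sets, then $n\log_2(n+1)\ge(m-1)(m-2)/2$. ∎

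## 5. Realizing significance values

In a stack, each V-structure is active only on the samples of its own block. To reach significance near 1, all V-structures must be active on nearly all samples. To give them different values, we must also be able to switch them off one at a time. We do both with linear codes.

### 5.1. Codes with a threshold

Let $q\in\{2,3\}$. All vector spaces are over $\mathbb F_q$. The first lemma compares two integers by a linear dependence. For $0\le t<2^L$, write $t_1,\dots,t_L$ for its binary digits, most significant first.

**Lemma 2.** *For every $L$ there are a space $E$ and a vector $\tau\in E$ with the following property. For each $0\le\theta<2^L$, there are vectors $p_{i,\beta},p'_{i,\beta}\in E$, indexed by $1\le i\le L$ and $\beta\in\{0,1\}$, such that for every $0\le t<2^L$:*

1. *The $2L$ vectors $p_{i,t_i},p'_{i,t_i}$ are linearly independent.*
2. *Their span contains $\tau$ if and only if $t<\theta$.*
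3. *In that case every $p'_{i,t_i}$ has a nonzero coefficient in the expansion of $\tau$. For $q=3$, so does every $p_{i,t_i}$.*

**Proof.** Give $E$ the basis $e_0,\dots,e_L,\varepsilon_1,\dots,\varepsilon_L$, and let $\tau=e_0+\sum_i\varepsilon_i$. Define
$$p_{i,\beta}=\begin{cases}e_{i-1}-e_i,&\beta=\theta_i,\\ e_{i-1},&\beta<\theta_i,\\ e_{i-1}-e_L,&\beta>\theta_i,\end{cases}\qquad p'_{i,\beta}=\varepsilon_i-(q-2)p_{i,\beta}.$$
By triangularity, the $2L$ selected vectors together with $e_L$ form a basis. This proves (1), and shows that $e_L$ is outside their span.

Add the vectors $p_{i,t_i}$ up to and including the first digit where $t$ and $\theta$ differ, or add all of them if $t=\theta$. The sum is $e_0$ if $t<\theta$, and $e_0-e_L$ otherwise. The span contains every $\varepsilon_i$, so (2) follows.

For $t<\theta$ we thus have $e_0=\sum_i\lambda_ip_{i,t_i}$ with $\lambda_i\in\{0,1\}$, and
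$$\tau=\sum_i p'_{i,t_i}+\sum_i(\lambda_i+q-2)\,p_{i,t_i}.$$
This gives (3). ∎

We now place this device among the genes. Some care is needed, because the genes carrying it can themselves be parents and colliders. A *code* is a subspace of $\mathbb F_q^G$, and its elements are *words*.

**Lemma 3.** *Let $m$ be sufficiently large, and let $v_t=(a_t,y_t,b_t)$, $0\le t<M$, be distinct candidates. There are codes $K_1,\dots,K_M$ and sets $C_t$ of a common size $k=O(\log m)$ as follows. Each $C_t$ is a disjoint union $A_t\cup B_t\cup\{y_t\}$ with $a_t\in A_t$ and $b_t\in B_t$, and:*

1. *The words of $K_\theta$ supported in $C_t$ are spanned by a word with support $B_t\cup\{y_t\}$ and, when $t<\theta$, a second word with support $A_{t\theta}\cup\{y_t\}$. Here $a_t\in A_{t\theta}\subseteq A_t$, and $A_{t\theta}=A_t$ if $q=3$.*
2. *If $t<\theta$ and $t'\ne t$, then $|A_{t\theta}\setminus C_{t'}|\ge2$.*
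3. *There are at least $m/8$ disjoint sets of seven genes on each of which every word of every $K_\theta$ sums to zero.*

**Proof.** Put $L=\lceil3\log_2m\rceil$, so that $M<2^L$. Divide the genes into $\lfloor m/7\rfloor$ *families* of seven or eight genes, at most six families having eight. Number the genes in each family from 1. Take independent vectors $\pi_1,\dots,\pi_8$, and write $\pi(g)=\pi_j$ when $g$ has number $j$.

**The codes.** We use four *machines*, each with its own independent copy of $E$ and $\tau$. A machine has a fixed list of *parts*, and each part $P$ has a vector $w_P$.

- There are $4L$ control parts, with the vectors $p_{i,\beta},p'_{i,\beta}$ of Lemma 2. Only these vectors depend on $\theta$.
- There are $2\cdot8^4$ link parts, with the vectors $\pi_{j_1}-\pi_{j_2}+\pi_{j_3}-\pi_{j_4}+\delta\tau$, one for each choice of $j_1,\dots,j_4\in\{1,\dots,8\}$ and $\delta\in\{0,1\}$.

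Give each part $P$ four families of its own and three new basis vectors $\rho_1,\rho_2,\rho_3$. Assign to these families $F$ the vectors
$$\phi_F=\rho_1,\quad\rho_2,\quad\rho_3,\quad\rho_1-\rho_2+\rho_3-w_P,$$
respectively. The four genes with number 1 in these families are the *representatives* of $P$. This uses $O(\log m)$ families. Each remaining family receives a new basis vector $\rho$ as its $\phi_F$. Note that the $\rho$-components of any three distinct families are linearly independent.

Writing $F(g)$ for the family of $g$, define
$$K_\theta=\Big\{x:\ \sum_{g}x_g\big(\phi_{F(g)}+\pi(g)\big)=0\Big\}.$$
The seven-gene families outside the machines give (3).

**The sets.** Fix $t$ and write $v_t=(a,y,b)$. Choose a machine whose families contain none of $a,y,b$. Choose $a'$ in the family of $a$, $b'$ in that of $b$, and $y',y''$ in that of $y$. We require these four genes to have distinct numbers, all different from the numbers of $a,y,b$. Seven numbers suffice for this.

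In the chosen machine, take the two link parts with vectors
$$w_1=\pi(y)-\pi(y')+\pi(a)-\pi(a')+\tau,\qquad w_2=\pi(y)-\pi(y'')+\pi(b)-\pi(b').$$
Let $A_t$ consist of $a,a',y'$, the representatives of the first link, and the representatives of the $2L$ control parts selected by $t$. Let $B_t$ consist of $b,b',y''$ and the representatives of the second link. Then $k=8L+15$, and the sets do not depend on $\theta$.

**The words supported in $C_t$.** Let $x$ be such a word. The $\rho$-coordinates of a selected part $P$ force $x$ to equal $c_P(1,-1,1,-1)$ on its representatives, for some scalar $c_P$. These four genes then contribute $c_Pw_P$ to the defining equation. Write $c_1,c_2$ for the scalars of the two links.

The seven genes $a,a',b,b',y,y',y''$ lie in at most three families, all outside the chosen machine. The remaining $\rho$-coordinates therefore force $x$ to sum to zero on each of these families. So the seven genes contribute only $\sum x_g\pi(g)$.

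The coordinates $\pi(a'),\pi(y'),\pi(b'),\pi(y'')$ now give
$$x_{a'}=x_{y'}=c_1,\qquad x_{b'}=x_{y''}=c_2.$$
Put $d_a=x_a+c_1$, $d_b=x_b+c_2$ and $d_y=x_y+c_1+c_2$. Place these values in an array whose rows are families and whose columns are numbers, with zeros elsewhere. The family sums and the remaining $\pi$-coordinates say that all row and column sums vanish. A nonzero array with this property has at least four nonzero entries. Hence
$$x_a=-c_1,\qquad x_b=-c_2,\qquad x_y=-c_1-c_2.$$

The only equation left is $c_1\tau+\sum_Pc_Pw_P=0$, where $P$ runs over the selected control parts. Conversely, every solution of this equation, with any $c_2$, gives a word. By Lemma 2, its solution space is zero for $t\ge\theta$, and is parametrized by $c_1$ for $t<\theta$. The choices $(c_1,c_2)=(0,1)$ and $(1,0)$ give the two words in (1). The assertion for $q=3$ follows from Lemma 2(3).

Finally, $A_{t\theta}$ contains the $4L$ representatives of the parts $p'_{i,t_i}$. If $t'$ uses the same machine, a digit where $t$ and $t'$ differ gives four of them outside $C_{t'}$. If $t'$ uses another machine, $C_{t'}$ contains at most seven of them. This proves (2). ∎

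### 5.2. Mixing the codes

The codes can have many unwanted V-structures. We remove them by mixing in further distributions that destroy the unwanted independencies.

**Theorem 2.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$ and $q\in\{2,3\}$. Let $S$ be any set of candidates on $m$ genes, and let $s:S\to(0,1)$ take rational values. Then some table, in which every gene is uniformly distributed on $q$ states, realizes $S$ and satisfies*
$$SI(v)=s(v)\qquad\text{for all }v\in S.$$
*For $q=3$, the table can be chosen so that every V-structure has exactly one witness.*

**Proof.** If $S$ is empty, take independent genes. Otherwise list $S$ as $v_0,\dots,v_{M-1}$ so that the values $s_t=s(v_t)$ are nonincreasing, and put $s_M=0$. Apply Lemma 3. Information is measured in base $q$.

Call $X\subseteq G$ *protected* if $\{a_t,b_t\}\subseteq X\subseteq C_t$ for some $t$. For each unprotected $X$ with $|X|\le k+1$, the *mask* of $X$ is the code spanned by the indicator vector of $X$. In particular, the empty set and all singletons have masks.

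Each code $K$, whether a mask or one of the $K_\theta$, gives a *piece*. This is the distribution of $c_K+x+j\mathbf 1$, where $x\in K$ and $j\in\mathbb F_q$ are independent and uniform, $\mathbf 1$ is the all-ones vector, and $c_K$ is a fixed offset.

We mix the pieces, giving $K_\theta$ the weight $s_{\theta-1}-s_\theta$. The masks receive positive rational weights with sum $1-s_0$. Every gene is uniform in every piece, so its entropy is 1. It remains to choose the offsets and the mask weights.

**Choice of the offsets.** Let $K^*$ be the code of all vectors summing to zero on each of the sets in Lemma 3(3). It contains every $K_\theta$ and has codimension at least $m/8$.

Choose the offsets so that the difference of any two has Hamming distance greater than $3k+2$ from $K^*+\mathbb F_q\mathbf 1$. The number of pieces and the size of a Hamming ball of this radius are both $2^{O(\log^2m)}$. So greedy selection succeeds for large $m$. Also, since $7\ne0$ in $\mathbb F_q$, each nonzero multiple of $\mathbf 1$ has distance at least $m/8>3k+2$ from $K^*$.

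Every mask word has weight at most $k+1$. It follows that two samples differing in at most $k$ genes come from the same piece and the same $j$. Thus, for every $t$, the genes outside $C_t$ determine the piece and $j$.

**Choice of the mask weights.** For distinct $u,u'\in U\subseteq G$, write
$$J(u,u';U)=I(u;u'\mid G\setminus U).$$
We choose the weights so that
$$J(u,u';U)>0\quad\text{whenever $U$ is contained in no $C_t$.}\tag{1}$$

Fix such $u,u',U$. There is an unprotected $X$ with $\{u,u'\}\subseteq X\subseteq U$ and $|X|\le k+1$. Indeed, take $X=U$ if $|U|\le k+1$, and otherwise take any such set of size $k+1$. We show that $J(u,u';U)=0$ imposes a nontrivial polynomial equation on the simplex of mask weights.

Suppose first that $U\ne G$. Fix a state of $G\setminus U$ occurring in the piece of $X$. That piece has $q$ samples with this state, each of probability $q^{-2}$. They have distinct values of $u$ and a common value of $u-u'$. Two of them select a $2\times2$ submatrix of the joint probabilities of $u,u'$ and the fixed state. Independence forces its determinant to vanish.

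Move weight $\lambda$ from the mask of $\emptyset$ to the mask of $X$. The piece of $\emptyset$ has at most one sample with the fixed state. So the submatrix changes by $\lambda(q^{-2}\mathrm{Id}-q^{-1}D)$, where $D$ is zero or has a single nonzero entry, equal to 1. The matrix in parentheses is invertible. The determinant therefore has a nonzero coefficient of $\lambda^2$.

If $U=G$, independence forces $u-u'$ to be uniform. This difference is constant in the piece of $X$ and uniform in the piece of $\{u\}$. Moving weight between these masks changes its distribution, so we obtain a nontrivial linear equation.

There are finitely many equations in all. A rational point in the interior of the simplex avoids them, and (1) follows.

**No other V-structure occurs.** Let $U\subseteq C_t$. By the choice of offsets, $J(u,u';U)$ is the weighted average of its values $J_K(u,u';U)$ for uniform words of the individual codes.

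Let $K(U)$ be the space of words of $K$ supported in $U$. Given the genes outside $U$, a uniform word is uniform on a coset of $K(U)$. This gives two facts.

- (a) If $\dim K(U)\le1$, then $J_K(u,u';U)$ is 1 when some word of $K(U)$ is nonzero at both $u$ and $u'$, and is 0 otherwise. In this case, shrinking $U$ cannot increase $J_K$.
- (b) The only other case is that $K=K_\theta$, $t<\theta$, and $U$ contains $T=A_{t\theta}\cup B_t\cup\{y_t\}$. Then $K(U)$ has dimension 2, vanishes outside $T$, and has $x_{a_t},x_{b_t}$ as free coordinates. In particular, $J_K(a_t,b_t;U)=0$.

Now let $(u,w,u')$ have a witness $Z$, and put $U=G\setminus Z$. Then
$$J(u,u';U)=0<J(u,u';U\setminus\{w\}).$$
By (1), $U\subseteq C_t$ for some $t$. The increase occurs in some code, which by (a) must be a $K_\theta$ in case (b). Thus $u,u'\in T\subseteq U$.

The sets $T\setminus\{a_t\}$ and $T\setminus\{b_t\}$ are unprotected. Each misses a parent of $v_t$, and by Lemma 3(2) neither lies in another $C_{t'}$. If either contained both $u$ and $u'$, its mask would make $J(u,u';U)$ positive. Hence $\{u,u'\}=\{a_t,b_t\}$.

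By (a) and (b), some word of $K_\theta(U\setminus\{w\})$ is nonzero at both parents, and $w\in T$. Such a word is nonzero throughout $T\setminus\{y_t\}$, so $w=y_t$. The V-structure is therefore $v_t$, and its witness contains $G\setminus C_t$. For $q=3$ we have $T=C_t$, so the witness equals $G\setminus C_t$.

**Every requested value occurs.** Let $\{a_t,b_t\}\subseteq U\subseteq C_t$. No mask contributes to $J(a_t,b_t;U)$, since protected sets have no masks. No $K_\theta$ with $\theta\le t$ contributes either. By (b), $J(a_t,b_t;C_t)=0$.

For $\theta>t$, a combination of the two words in Lemma 3(1) vanishes at $y_t$ and is nonzero at both parents. Hence
$$J(a_t,b_t;C_t\setminus\{y_t\})=\sum_{\theta>t}(s_{\theta-1}-s_\theta)=s_t.$$
So $G\setminus C_t$ is a witness with significance $s_t$. For any other witness only the same codes contribute, each at most its weight. Therefore $SI(v_t)=s_t$. ∎

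### 5.3. Limits of the construction

**Significance one.** Theorem 2 does not extend to the value 1, even when $S$ has a single member.

**Proposition 2.** *In any table, a V-structure of significance 1 conflicts with another V-structure on the same three genes.*

**Proof.** Let $SI((a,y,b),Z)=1$ with $H(a)\le H(b)$. Then
$$H(a)=I(a;b\mid Z,y)\le H(a\mid Z,y)\le H(a\mid Z)\le H(a),$$
so $I(a;y\mid Z)=0$. By the chain rule,
$$I(a;y\mid Z,b)=I(a;y\mid Z)+I(a;b\mid Z,y)-I(a;b\mid Z)>0.$$
Thus $(a,b,y)$ is a V-structure. It contains the edge $y\to b$, whereas $(a,y,b)$ contains $b\to y$. ∎

**Empty witnesses.** The example of Cai et al. (2013) uses parents that are marginally independent. We show that no construction of this kind can give Theorem 2.

The *arms* of $(a,y,b)$ are $\{a,y\}$ and $\{b,y\}$. A set $S$ is *unshielded* if no pair is both an arm and a parent pair in $S$.

**Theorem 3.** *Let $m\ge4$ and $n=\lfloor m/2\rfloor$, and allow any finite number of states per gene.*

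1. *Let $S$ be unshielded, with rational values $0<s(v)<1/\binom{m-1}2$. Some table realizes $S$ so that each $v\in S$ has the witness $\emptyset$ and $SI(v,\emptyset)=s(v)$.*
2. *There is an unshielded $S$ such that, in every realization where all members have the witness $\emptyset$, some member satisfies $SI(v,\emptyset)\le1/\lfloor n^2/4\rfloor$.*

**Proof.** (1) Let $h$ be a large common denominator of the values. For each $(a,y,b)\in S$, give these three genes $h\,s(a,y,b)$ independent copies of $(\alpha,\alpha\oplus\beta,\beta)$, where $\alpha,\beta$ are independent fair bits. Give the two genes of each arm one further common bit.

Each triple of genes carries at most one member of $S$, so each gene receives at most $h$ bits when $h$ is large. Add private bits until it has exactly $h$.

Adding $w$ to a conditioning set raises $I(u;u'\mid Z)$ by $h\,s(v)$ bits if $\{u,w,u'\}$ carries a member $v$, and otherwise leaves it unchanged. Arms are dependent given every set, and all other pairs are marginally independent. This proves (1).

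(2) Take two disjoint sets of $n$ genes, called sides, each indexed by $\mathbb Z_n$. Put $p=\lfloor n/2\rfloor$. A gene $y$ with index $i$ splits the opposite side into the interval $X_1=\{i,\dots,i+p-1\}$ and its complement $X_2$. Let $S$ contain all $(u,y,u')$ with $u\in X_1$ and $u'\in X_2$, for all $2n$ choices of $y$.

This set is unshielded. Any two genes on one side are separated by an interval starting at one of them. So they form a parent pair and are marginally independent.

Choose $y$ with the least entropy among the $2n$ genes, and let $X=X_1\cup X_2$ be the opposite side. By exactness, an independent pair stays independent when we condition on a gene that is not one of its colliders in $S$. Two consequences follow.

- Any two genes of $X$ are independent given any other genes of $X$. Hence $I(X_1;X_2)=0$.
- Any two genes in the same part $X_i$ are independent given $y$ and any other genes of $X$.

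Let $u\in X_1$, $u'\in X_2$ and $Z\subseteq X\setminus\{u,u'\}$. For a further gene $w\in X_1$, the second fact gives
$$I(u;u'\mid Z,y,w)=I(u;u',w\mid Z,y)\ge I(u;u'\mid Z,y).$$
The case $w\in X_2$ is symmetric. Hence $I(u;u'\mid Z,y)\ge I(u;u'\mid y)\ge\sigma H(y)$, where $\sigma=\min_{v\in S}SI(v,\emptyset)$.

The chain rule expands $I(X_1;X_2\mid y)$ into $p(n-p)=\lfloor n^2/4\rfloor$ such terms. Therefore
$$\lfloor n^2/4\rfloor\,\sigma H(y)\le I(X_1;X_2\mid y)\le I(X_1;X_2)+H(y)=H(y).$$
Since $y$ is a collider, $H(y)>0$, and (2) follows. ∎

## 6. Conclusions and discussion

On sufficiently many genes, the list of V-structures obeys no law, and neither do its rational significance values below 1. This gives an exact and simultaneous form of the realizability claims of Cai et al. (2013) for their information-theoretic measure. A method that rejects such a list as impossible must use further information, such as the witnesses or a model for the data.

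The results have several limitations. The constant $m_0$ from our proof is far larger than the number of genes in a genome. The tables in Theorem 2 are very large, and their witnesses contain all but $O(\log m)$ genes. Some of the dependencies that exclude unwanted V-structures are weak, so a test on few samples would miss them.

Three questions remain open. Proposition 1 and Theorem 1 leave the range $5\le m\le25$ undecided. The sample bounds differ by a logarithmic factor. Finally, we do not know the largest significance that can be guaranteed with nonempty witnesses of bounded size.
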